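# From Gradient Dominance to Convexification: Converse Theorems for Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Fazel showed that a control cost is gradient dominated when it is the image of a convex problem under a smooth change of variables, and they asked which costs arise in this way. We prove a converse. Suppose the cost is subanalytic (for example, semialgebraic or analytic), locally Lipschitz and Clarke regular, with compact sublevel sets in a connected open subset of $\mathbb R^d$. Then it is gradient dominated on every sublevel set if and only if it is the image of a $C^\infty$ convex problem in $d+2$ variables under a $C^\infty$ map. The cost may be nonsmooth and its minima may be degenerate. When compactness and connectedness are dropped but the minimum is attained, we determine exactly which policies can be represented together with a given minimizer.

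We then show that the classical substitution $K=LG^{-1}$, with auxiliary gain entries, reaches far beyond state feedback. On a compact sublevel set, every rational cost that has a unique minimizer and satisfies the Polyak–Łojasiewicz inequality is the value function of a linear matrix inequality under this substitution. These are existence results, and we prove two limits. The matrix $G$ may need $2^{d-1}$ rows for a quartic cost. A gradient dominated polynomial with a degenerate minimum may have no analytic convexification over a compact set.

## 1 Introduction

The cost of the linear quadratic regulator (LQR) is a nonconvex function $\mathcal L(K)$ of the feedback gain. Gradient descent nevertheless finds the optimal gain, because the cost is *gradient dominated*: the norm of its gradient controls the optimality gap [2, 3]. The same problem becomes a linear matrix inequality (LMI) after the substitution $K=LG^{-1}$ [4].

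Sun and Fazel [1] showed that the second fact explains the first. Their argument applies whenever

$$\mathcal L(K)=\min\{f(u):\ u\in\mathcal S,\ \Phi(u)=K\}\tag{1}$$

with $\mathcal S$ and $f$ convex and $\Phi$ differentiable. This is now a standard way to analyze policy optimization. Its developments include differentiable convex liftings [5], extended convex liftings [6], and complexity bounds under hidden convexity [7, 8].

The reverse direction is much less understood. Appendix E of [1] asks what property of a cost permits a convex reformulation. It gives a sufficient condition on a Hessian, for a change of variables supplied in advance. Meanwhile, benign landscapes have been found by other arguments, for example in distributed control beyond quadratic invariance [9] and in LQR averaged over nearby plants [10]. Without quadratic invariance, the set of closed-loop maps is nonconvex under suitable invertibility conditions [11]. One might therefore expect convexifiable problems to be a small part of the gradient dominated ones.

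The closest converse results are normal forms. By classical Morse theory, a smooth coercive function whose only stationary point is a nondegenerate minimum is a quadratic in suitable coordinates [14]. Boumal, Criscitiello and Rebjock [12] proved that a smooth function on a contractible manifold satisfying the global Polyak–Łojasiewicz (PL) inequality is a constant plus the squared norm of a submersion. Sontag [13] extended this normal form to weaker gradient dominance conditions. Such a normal form forces smoothness and quadratic growth, so it excludes nonsmooth costs such as the $L_2$ gain, as well as degenerate minima. It also does not produce an LMI.

**Contributions:**

- For regular, locally Lipschitz subanalytic costs that attain their minimum, we characterize the policies at which (1) can hold (Theorem 1). For coercive costs on connected domains, convexifiability is therefore *equivalent* to gradient dominance on sublevel sets (Corollary 1).
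- If the minimizer is nondegenerate, then on compact sets one fixed kind of map suffices: form $LG^{-1}$ and read off its first $d$ entries (Theorem 2).
- For rational PL costs with a unique minimizer, the convex problem on a compact sublevel set can be taken to be an LMI (Theorem 3).
- The matrix $G$ can be forced to be exponentially large. For compact convexifications, $C^\infty$ cannot be improved to analytic (Theorem 4).

Sec. 2 reviews the forward implication, and Sec. 3 states the results. Sec. 4 applies them to control problems. Sec. 5 explains the ideas, and the appendices contain the proofs.

## 2 Review of convexification and gradient dominance

We identify a policy $K$ with the vector of its $d$ free parameters.

**Assumption 1.** *The set $\mathcal K\subset\mathbb R^d$ is open. The cost $\mathcal L:\mathcal K\to\mathbb R$ is locally Lipschitz and Clarke regular, and it attains its minimum $\mathcal L^*$ at a point $K^*$.*

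Clarke regularity means that directional derivatives exist and equal Clarke's generalized derivative $\mathcal L^\circ(K;V)=\max_{g\in\partial\mathcal L(K)}\langle g,V\rangle$ [15]. It holds for $C^1$ costs. It also holds for *locally weakly convex* costs, those that are locally convex after adding a multiple of $\|K\|^2$.

A policy is *stationary* if $0\in\partial\mathcal L(K)$. We write $\|\partial\mathcal L(K)\|$ for the least norm of a subgradient, $\mathcal M$ for the set of minimizers, and $\mathcal K_c=\{K\in\mathcal K:\mathcal L(K)\le c\}$.

**Definition 1.** A *convexification* consists of a closed convex set $\mathcal S\subset\mathbb R^m$, a continuous convex function $f$ on $\mathcal S$, and a $C^1$ map $\Phi$ defined near $\mathcal S$, such that

$$\Phi(\mathcal S)\subset\mathcal K,\qquad \mathcal L\circ\Phi\le f\ \text{ on }\mathcal S,\qquad \min_{\mathcal S}f=\mathcal L^*.$$

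It is *exact* on a set $\mathcal A$ if every $K\in\mathcal A$ has a point $u\in\mathcal S$ with $\Phi(u)=K$ and $f(u)=\mathcal L(K)$. We call $u$ a *witness* for $K$. The convexification is *compact* if $\mathcal S$ is compact.

Exactness says that (1) holds on $\mathcal A$. This is the setting of [1, Appendix C], where $\Phi$ need not be injective. If a convexification is exact on $\mathcal K_c$, restricting it to $\{f\le c\}$ makes the image of $\Phi$ equal to $\mathcal K_c$.

The next statement is the theorem of Sun and Fazel in this notation. We repeat their argument because we use it later.

**Proposition 1** ([1]). *Under Assumption 1, suppose a compact convexification is exact on $\mathcal A$. Then there is a constant $C$ with*

$$\mathcal L(K)-\mathcal L^*\le C\,\|\partial\mathcal L(K)\|\qquad(K\in\mathcal A).\tag{2}$$

*If $f$ is strongly convex, there is also a constant $C$ with*

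$$\mathcal L(K)-\mathcal L^*\le C\,\|\partial\mathcal L(K)\|^2\qquad(K\in\mathcal A).\tag{3}$$

*Proof.* Let $u$ be a witness for $K$, let $u^*$ minimize $f$, and put $\beta(t)=\Phi(u+t(u^*-u))$. By convexity,

$$\mathcal L(\beta(t))\le\mathcal L(K)-t(\mathcal L(K)-\mathcal L^*),\qquad 0\le t\le1.\tag{4}$$

Regularity then gives

$$\langle g,\beta'(0)\rangle\le-(\mathcal L(K)-\mathcal L^*)\qquad\text{for all }g\in\partial\mathcal L(K).\tag{5}$$

Also $\|\beta'(0)\|\le\|u-u^*\|\max_{\mathcal S}\|D\Phi\|$. The distance $\|u-u^*\|$ is at most the diameter of $\mathcal S$. If $f$ is $\mu$-strongly convex, it is at most $(2(\mathcal L(K)-\mathcal L^*)/\mu)^{1/2}$. ∎

We call (2) *gradient dominance* and (3) the *PL inequality*.

## 3 Main result

**Assumption 2.** *The graph of $\mathcal L$ over each closed ball in $\mathcal K$ is subanalytic.*

This holds for continuous semialgebraic costs and for real analytic costs [16].

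**Which policies can be convexified:** Inequalities (4) and (5) suggest the following condition, which involves only the cost.

**Definition 2.** A policy $K$ *drains to* $K^*$ if one of the following holds.

1. $K$ lies in the connected component of $\mathcal M$ that contains $K^*$.
2. $K$ is not stationary, and there is a continuous path $\beta:[0,1]\to\mathcal K$ from $K$ to $K^*$ with $\mathcal L(\beta(t))<\mathcal L(K)$ for all $t>0$.

The path need not be monotone or smooth, and no rate of descent is required.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $K^*\in\mathcal A\subset\mathcal K$. There is a convexification that is exact on $\mathcal A$ if and only if every point of $\mathcal A$ drains to $K^*$.*

*In that case one can take $\mathcal S\subset\mathbb R^{d+2}$ and $f,\Phi$ of class $C^\infty$. If $\mathcal A$ is compact, $\mathcal S$ can also be taken compact.*

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal L^*<c\le\infty$. Suppose $\mathcal K_c$ is connected and $\mathcal K_b$ is compact for every finite $b\le c$. The following are equivalent.*

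1. *Some convexification is exact on $\mathcal K_c$.*
2. *Gradient dominance (2) holds on $\mathcal K_b$ for every finite $b\le c$, with $C$ depending on $b$.*
3. *Every stationary point in $\mathcal K_c$ is a global minimizer.*

**The substitution $K=LG^{-1}$:** The map in Theorem 1 is tailored to the cost. We now prescribe the map and allow only the convex problem and its size to vary.

**Definition 3.** A *gain convexification of size $N$* is a compact convexification whose variables are $L\in\mathbb R^{1\times N}$ and a symmetric $N\times N$ matrix $G$, with $G\succ0$ on $\mathcal S$, and whose map is

$$\Phi(L,G)=[LG^{-1}]_{1:d},$$

the first $d$ entries of $LG^{-1}$.

Thus the full gain $LG^{-1}$ has $N-d$ auxiliary entries, which are minimized out in (1). We need a condition at the minimizer.

**Assumption 3.** *Some compact convexification, with $f$ strongly convex and $\Phi$ of class $C^2$, is exact on a neighborhood of $K^*$.*

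This holds if $\mathcal L$ is $C^2$ near $K^*$ and $\nabla^2\mathcal L(K^*)\succ0$. Sec. 4.2 gives a nonsmooth sufficient condition.

**Theorem 2.** *Let Assumptions 1 and 3 hold. Suppose that $\mathcal L$ satisfies Assumption 2 or is locally weakly convex. Let $\mathcal A\subset\mathcal K$ be compact and contain $K^*$. There is a gain convexification with strongly convex $f$ that is exact on $\mathcal A$ if and only if every point of $\mathcal A$ drains to $K^*$.*

The function $f$ in Theorem 2 may be nonsmooth. For rational costs, the convex problem can be made semidefinite.

**Theorem 3.** *Let Assumption 1 hold, with $\mathcal L$ a ratio of polynomials whose denominator has no zero in $\mathcal K$. Suppose $\mathcal K_c$ is compact, where $\mathcal L^*<c<\infty$. The following are equivalent.*

1. *The minimizer is unique and the PL inequality (3) holds on $\mathcal K_c$.*
2. *$K^*$ is the only stationary point in $\mathcal K_c$, and $\nabla^2\mathcal L(K^*)\succ0$.*
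3. *Some gain convexification with strongly convex $f$ is exact on $\mathcal K_c$.*

*When they hold, there is an LMI $M(L,G,Z,\gamma)\succeq0$, with extra variables $Z$, that implies $G\succ0$ and satisfies*

$$\mathcal L(K)=\min\{\gamma:\ M(L,G,Z,\gamma)\succeq0,\ [LG^{-1}]_{1:d}=K\}\qquad(K\in\mathcal K_c).\tag{6}$$

**Limits:** Two examples show what cannot be improved.

**Theorem 4.**

1. *On $\mathbb R^d$, the quartic*
$$\mathcal L(x)=(x_1-1)^2+4\sum_{i=1}^{d-1}(x_{i+1}-4x_i^2+2)^2$$
*satisfies the conditions of Theorem 3. Every gain convexification exact on $\mathcal K_4$ has size $N\ge2^{d-1}$.*
2. *On $\mathbb R^2$, the polynomial $\mathcal L(x,y)=x^2y^2+x^8+y^8$ is gradient dominated on every sublevel set. No compact convexification with real analytic $\Phi$ is exact on a neighborhood of its minimizer.*

Part 1 shows that auxiliary entries are necessary in general. Part 2 shows that Assumption 3 cannot be deleted from Theorem 2.

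## 4 Optimal control problems covered by the main theorems

### 4.1 LQR with structured gains or several plants

Restrict the gain to an affine subspace, as in static output feedback or decentralized control. Let $\mathcal L$ be the LQR cost, or a sum of such costs for finitely many plants, with positive definite weights and initial covariances. On the set of stabilizing gains, this cost is rational and has compact sublevel sets [3].

Let $K^*$ be a local minimizer with positive definite Hessian. For $c>\mathcal L(K^*)$, let $\mathcal Y_c$ be the component of $\{\mathcal L\le c\}$ containing $K^*$. Take $\mathcal K$ to be a neighborhood of $\mathcal Y_c$ that misses the other components.

As long as $\mathcal Y_c$ contains no second stationary point, Theorem 3 gives an exact LMI description (6) on $\mathcal Y_c$. Once $\mathcal Y_c$ contains a stationary point that is not optimal in $\mathcal Y_c$, Theorem 1 rules out every convexification exact on $\mathcal Y_c$.

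Quadratic invariance is not needed. This is consistent with [11], which concerns convexity of the set of closed-loop maps and leaves other lifts open. Similarly, Corollary 1 convexifies the uniquely stationary problems of [9] whenever their sublevel sets are compact.

### 4.2 Minimizing the $L_2$ gain with structured controllers

On the set of stabilizing parameters, the $L_2$ gain is the maximum of $\operatorname{Re}\,v^*T_K(j\omega)w$ over unit vectors $v,w$ and $\omega\in[-\infty,\infty]$. Here $T_K$ is the closed-loop transfer matrix. Suppose the closed-loop matrices depend affinely on $K$. Then this cost is locally weakly convex, and it is semialgebraic by quantifier elimination. So Theorem 1 applies whenever the minimum is attained.

Theorem 2 applies under the usual second-order conditions for finitely many active peaks.

**Proposition 2.** *Under Assumption 1, suppose $\mathcal L=\max(g_0,\dots,g_k)$ near $K^*$, where the $g_i$ are $C^2$ and all active at $K^*$. Suppose that at $K^*$:*

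- *the gradients $\nabla g_i$ are affinely independent;*
- *$\sum_i\lambda_i\nabla g_i=0$ for some $\lambda_i>0$ with sum $1$;*
- *$\sum_i\lambda_i\nabla^2g_i$ is positive definite on the subspace orthogonal to all the gradients.*

*Then Assumption 3 holds.*

The proof is in Appendix B.

### 4.3 Dynamic output feedback

The convex liftings of [6] for full-order linear quadratic Gaussian (LQG) and $\mathcal H_\infty$ control omit a set of *degenerate* policies. Some omission is unavoidable, since LQG can have suboptimal stationary points [17]. Theorem 1 shows that stationarity is the only obstruction, up to a choice of controller coordinates.

We use a result of Hu and Zheng [18]. In these two continuous-time problems, under their standing assumptions, each nonempty strict sublevel set has at most two path components. If there are two, they are exchanged by a change of controller coordinates with negative determinant. Let $\varrho$ flip the sign of one controller state.

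Assume the minimum is attained at $K^*$, and let $K$ be nonstationary. A short descent step enters $\{\mathcal L<\mathcal L(K)\}$, in the component of either $K^*$ or $\varrho K^*$. Hence $K$ or $\varrho K$ drains to $K^*$. Theorem 1 therefore gives one $C^\infty$ convexification that is exact at $K^*$ and, for every nonstationary $K$, at $K$ or at the equivalent realization $\varrho K$. This convexification is in general different from the classical one.

## 5 Proof sketch

The proof in [1] turns a segment in the convex problem into a descent path. We go the other way and assemble descent paths into a convex problem.

Suppose first that the cost is a smooth function $T(z)$ of some parameters. Add a variable $\sigma\ge\|z\|^2$ and put $s=\sigma-\|z\|^2$. This is the standard paraboloid lift. For large $\lambda$, the function

$$T(z)-\lambda s=T(z)+\lambda\|z\|^2-\lambda\sigma$$

is convex. It equals the cost on the boundary $s=0$, but it underestimates the cost in the interior. We correct this through $\Phi$, which moves the policy downhill for a time proportional to $s$. If $z$ and $\sigma$ are the mean and second moment of a random policy, then $s$ is its variance, and descent makes up for the failure of Jensen's inequality.

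Two difficulties remain. The cost may be nonsmooth, and the available rate of descent may vanish near $\mathcal M$. Uniformization of subanalytic sets covers the graph of the cost by smooth pieces. Resolution of singularities turns the cost near $\mathcal M$ into a monomial, for which we write the descent paths explicitly. One more variable joins all the pieces together.

For Theorem 2, strong convexity makes the construction stable. A small $C^2$ change in $\Phi$ can be absorbed *exactly* by changing $f$. Sums of reciprocals of affine functions are dense in $C^2$, and they are entries of $LG^{-1}$. Theorem 3 combines this approximation with the Morse normal form and a theorem of Helton and Nie [19].

These constructions use the minimizer and the descent paths, so they are not algorithms for finding $K^*$. They also do not preserve the best constants in (2) and (3). In view of Theorem 4, a natural remaining question is which control problems have *small* convexifications that can be computed from the plant.

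## A Proof of the main theorem

In all the appendices we normalize $\mathcal L^*=0$, and "smooth" means $C^\infty$. Put $Q=[0,1]^d$.

Fix a smooth, convex, nondecreasing function $\omega:\mathbb R\to[0,\infty)$ with

$$\omega(\rho)=0\ \ (\rho\le0),\qquad \omega(\rho)=e^{-1/\rho}\ \ (0<\rho\le\tfrac14).$$

It exists because $e^{-1/\rho}$ is convex on $(0,\frac12)$. It restricts to a diffeomorphism of $(0,\infty)$.

### A.1 Descent near a nonoptimal policy

**Lemma 1.** *Under Assumption 1, suppose $K\notin\mathcal M$ drains to $K^*$. There are an open ball $U\subset\mathcal K\setminus\mathcal M$ around $K$, a number $\kappa>0$, and a smooth map $h:U\times\mathbb R\to\mathbb R^d$ such that, for all $y\in U$,*

- *$h(y,0)=y$, and $h(y,\tau)=K^*$ for $\tau\ge1$;*
- *$h(y,\tau)\in\mathcal K$ and $\mathcal L(h(y,\tau))\le\mathcal L(y)-\kappa\tau$ for $0\le\tau\le1$.*

*Proof.* Since $0\notin\partial\mathcal L(K)$, some $v$ has $\mathcal L^\circ(K;v)<-1$. By the definition of Clarke's derivative, there is $\tau_1>0$ with

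$$\mathcal L(y+\tau v)\le\mathcal L(y)-\tau\qquad(y\text{ near }K,\ 0\le\tau\le\tau_1).\tag{7}$$

Let $O$ be the component of the open set $\{\mathcal L<\mathcal L(K)\}$ that contains $K^*$. The draining path supplies points $y\in O$ arbitrarily close to $K$. By (7), $y+\tau_1v\in O$. If $y$ is close enough to $K$, the segment from $y+\tau_1v$ to $K+\tau_1v$ stays below the level $\mathcal L(K)$. Hence $K+\tau v\in O$ for $0<\tau\le\tau_1$.

Since $O$ is open and connected, there are $\tau_0\in(0,\min(\tau_1,1))$ and a smooth curve $\beta$ with

$$\beta(\tau)=K+\tau v\ \ (\tau\le\tau_0),\qquad \beta(\tau)\in O\ \ (\tau>0),\qquad \beta(\tau)=K^*\ \ (\tau\ge1).$$

Take a smooth cutoff $\chi$ equal to $1$ for $\tau\le\tau_0$ and $0$ for $\tau\ge1$. Set

$$h(y,\tau)=\beta(\tau)+\chi(\tau)(y-K).$$

On $[0,\tau_0]$ we use (7). On $[\tau_0,1]$, compactness gives $\mathcal L(\beta(\tau))\le\mathcal L(K)-3\delta$ for some $\delta>0$. For small $U$ it follows that $\mathcal L(h(y,\tau))\le\mathcal L(y)-\delta$ there. Take $\kappa=\min(1,\delta)$. ∎

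### A.2 Monomial charts

We use two results of Hironaka, in the form given in [16, Theorem 0.1 and Corollary 4.9].

- A closed subanalytic set is the image of a real analytic manifold of the same dimension under a proper analytic map.
- Let an analytic function on a manifold vanish identically on no component. After composition with a suitable proper surjective analytic map from a manifold of the same dimension, it is locally a monomial times a nonvanishing analytic function.

Given $K\in\mathcal K$, apply the first result to the graph of $\mathcal L$ over a closed ball around $K$. Apply the second to the last coordinate, on the components where it is not identically zero. We obtain a compact analytic $d$-manifold $\mathcal N$ and an analytic map $\pi$ from $\mathcal N$ onto the ball, such that $\mathcal L\circ\pi$ is analytic. We need three consequences.

**(C1)** *The image of any open set containing $\pi^{-1}(K)$ is a neighborhood of $K$.* Indeed, the complement of that open set has a compact image that misses $K$. So if we choose an arbitrarily small coordinate cube around each point of $\pi^{-1}(K)$, the images of finitely many of them cover a neighborhood of $K$.

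**(C2)** *If $K\in\mathcal M$, each point of $\pi^{-1}(K)$ is the center of coordinates $z$ in which $\mathcal L\circ\pi\equiv0$, or $\mathcal L\circ\pi=z^\alpha$ with $\alpha\ne0$ and all $\alpha_i$ even.* Nonnegativity forces even exponents and a positive nonvanishing factor. A root of that factor can be absorbed into one coordinate.

**(C3)** *Two points in the same component of $\mathcal M$ are joined by a smooth path in $\mathcal M$ that is constant near its ends.* By (C1) and (C2), every minimizer near $K\in\mathcal M$ is joined to $K$ within $\mathcal M$ by a path $t\mapsto\pi(tz)$. So the relation "joined by a piecewise smooth path in $\mathcal M$" has open classes, and these classes are the components. Reparameterize each piece to be constant near its ends.

### A.3 Descent families

A *descent family* is a pair $(T,H)$ with the following properties. The real function $T$ is smooth near $Q$. The map $H$ is smooth near $Q\times[0,\infty)$, and $H(p,s)=K^*$ for all $s$ beyond some $\bar s$. Finally,

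$$H(p,s)\in\mathcal K,\qquad \mathcal L(H(p,s))\le\omega(T(p)-s)\qquad(p\in Q,\ s\ge0).\tag{8}$$

The family *covers* $y$ if $H(p,0)=y$ and $\omega(T(p))=\mathcal L(y)$ for some $p\in Q$. Any other cube may replace $Q$, by an affine change of parameters.

**Lemma 2.** *Under Assumptions 1 and 2, every $K$ that drains to $K^*$ has a neighborhood covered by finitely many descent families.*

*Proof.* By (C1), it suffices to cover the image of a small cube around each point of $\pi^{-1}(K)$ by finitely many families.

*Case 1: $K\notin\mathcal M$.* Take $U,\kappa,h$ from Lemma 1, and a cube that $\pi$ maps into $U$. Define

$$T(p)=\omega^{-1}(\mathcal L(\pi(p))),\qquad H(p,s)=h(\pi(p),\nu s),$$

where $\nu>0$ satisfies $\kappa\nu\ge\max_p\omega'(T(p))$. Both maps are smooth. If $\nu s\le1$, convexity of $\omega$ gives

$$\mathcal L(H(p,s))\le\omega(T(p))-\kappa\nu s\le\omega(T(p)-s).$$

If $\nu s\ge1$, the left side is zero. This family covers the image of the cube.

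*Case 2: $K\in\mathcal M$ and $\mathcal L\circ\pi\equiv0$ in the chart.* Put $T=0$. As $s$ increases, let $H(p,s)$ first move from $\pi(p)$ to $\pi(0)=K$ by scaling $p$ to zero. Then let it follow a path from $K$ to $K^*$ given by (C3). Parameterize both stages smoothly and so that they are constant near their ends. The cost stays zero.

*Case 3: $K\in\mathcal M$ and $\mathcal L\circ\pi=z^\alpha$.* The exponents are even, so by reflecting coordinates it suffices to cover the image of $[0,\omega(r)]^d$ for some $r\in(0,\frac14)$. Let $I=\{i:\alpha_i>0\}$. We construct one family for each $j\in I$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ up to $1-\frac1d$ and $0$ from $1-\frac1{2d}$ on. If $p_i>0$ for all $i\in I$, set

$$W(p)=\sum_{i\in I\setminus\{j\}}\frac{\alpha_i}{p_i},\qquad
z_j(p)=\chi\big(p_jW(p)\big)\exp\Big(-\frac{1-p_jW(p)}{\alpha_jp_j}\Big).$$

Otherwise set $z_j(p)=0$. For $i\ne j$, set $z_i(p)=\omega(p_i)$.

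We check that $z_j$ is smooth. Wherever it is nonzero, $p_jW(p)<1-\frac1{2d}$. Hence

$$p_i\ge p_j\ \ (i\in I),\qquad
\exp\Big(-\frac{1-p_jW(p)}{\alpha_jp_j}\Big)\le\exp\Big(-\frac1{2d\alpha_jp_j}\Big).\tag{9}$$

The first inequality shows that $z_j$ vanishes near any point with $p_j>0$ and $p_i\le0$ for some $i\in I$. On bounded sets, each derivative of $z_j$ is bounded by a constant times a power of $1/p_j$ times the last exponential in (9). All derivatives therefore tend to zero uniformly as $p_j\downarrow0$, which proves smoothness.

By (9), for small $r$ the point $z(p)$ stays in a compact cube inside the chart whenever all $p_i\le r$. For such $p$, when $p_i>0$ for all $i\in I$,

$$z(p)^\alpha=\chi(p_jW)^{\alpha_j}\,e^{-1/p_j+W}\,e^{-W}\le\omega(p_j).\tag{10}$$

In the other cases $z(p)^\alpha=0$, so the inequality still holds.

On the cube $[0,r]^d$ define

$$T(p)=p_j,\qquad H(p,s)=\pi\big(z(p-se_j)\big)\quad(s\le1).$$

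Then (10) gives (8). For $s\ge r$, the coordinate $z_j$ is zero and $H$ is independent of $s$. For $s\ge1$, continue as in Case 2: scale $z$ to zero, then follow a path in $\mathcal M$ to $K^*$. The cost stays zero during this continuation.

It remains to check coverage. Write a point of $[0,\omega(r)]^d$ as $z_i=\omega(q_i)$ with $q\in[0,r]^d$. If $q_j=0$ for some $j\in I$, use family $j$ with $p=q$. Otherwise choose $j\in I$ maximizing $\alpha_j/q_j$, and set

$$p_j=\Big(\sum_{i\in I}\alpha_i/q_i\Big)^{-1}\le r,\qquad p_i=q_i\ \ (i\ne j).$$

Then $1-p_jW(p)=p_j\alpha_j/q_j\ge1/d$. So the cutoff equals $1$, we have $z_j(p)=e^{-1/q_j}$, and equality holds in (10). ∎

### A.4 Proof of Theorem 1

*Necessity.* In the proof of Proposition 1, take $u^*$ to be a witness for $K^*$. Inequalities (4) and (5) do not use compactness. If $K\in\mathcal M$, then (4) gives a path in $\mathcal M$ to $K^*$. Otherwise (4) gives the required path, and (5) shows that $K$ is not stationary.

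*Sufficiency.* By Lemma 2 and the Lindelöf property, $\mathcal A$ is covered by a finite or infinite sequence of descent families $(T_j,H_j)$, with thresholds $\bar s_j$. The sequence can be taken finite if $\mathcal A$ is compact. Let $J$ be the closed interval spanned by the indices.

We first merge the families. Choose smooth functions $a$ and $b\ge0$ on $\mathbb R$ such that, for each index $j$:

- $b(j)=0$, and $b(\theta)>\bar s_j$ when $\frac15\le|\theta-j|\le\frac12$;
- $a(\theta)=1$ when $|\theta-j|\le\frac14$, and $a(\theta)=0$ when $\frac13\le|\theta-j|\le\frac12$.

For $w=(p,\theta)$ with $|\theta-j|\le\frac12$, put

$$T(w)=a(\theta)T_j(p),\qquad H(w,s)=H_j(p,s+b(\theta)).$$

Near half-integers these maps are the constants $0$ and $K^*$, so they are smooth. Moreover,

$$\mathcal L(H(w,s))\le\omega(T(w)-s)\qquad(w\in Q\times J,\ s\ge0).\tag{11}$$

When $a(\theta)=1$, this follows from (8) and monotonicity of $\omega$. When $a(\theta)\ne1$, we have $H=K^*$.

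Choose a smooth convex increasing function $\psi$ with $2\psi'(\|w\|^2)\ge\|\nabla^2T(w)\|$ on $Q\times J$. This is possible because the right side is bounded on bounded sets. Put $q(w)=\psi(\|w\|^2)$. Since $\nabla^2q\succeq2\psi'(\|w\|^2)I$, both $q$ and $T+q$ are convex on $Q\times J$. Define

$$\begin{aligned}
\mathcal S&=\{(w,\sigma):\ w\in Q\times J,\ \sigma\ge q(w)\}\subset\mathbb R^{d+2},\\
f(w,\sigma)&=\omega\big(T(w)+q(w)-\sigma\big),\\
\Phi(w,\sigma)&=H\big(w,\sigma-q(w)\big).
\end{aligned}$$

The set $\mathcal S$ is closed and convex, and $f$ and $\Phi$ are smooth. The function $f$ is convex, being a nondecreasing convex function of a convex function. Inequality (11) says that $\mathcal L\circ\Phi\le f$.

If family $j$ covers $K$ at parameter $p$, then $w=(p,j)$ and $\sigma=q(w)$ give a witness for $K$. In particular $K^*$ has a witness, so $\min f=0$. If $J$ is bounded, add the constraint $\sigma\le\max_{Q\times J}q$. This keeps all these witnesses and makes $\mathcal S$ compact. ∎

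### A.5 Proof of Corollary 1

Statement 1 implies statement 3 by (5), and statement 2 clearly implies statement 3.

Assume statement 3. We show that $\mathcal K_b$ is connected for $0<b<c$. Any two of its points lie in a compact connected set $Y\subset\mathcal K_c$. Indeed, take $Y=\mathcal K_c$ if $c$ is finite, and a path in $\mathcal K$ otherwise. Choose a finite $b'\in[b,c]$ with $Y\subset\mathcal K_{b'}$.

The compact set $\{b\le\mathcal L\le b'\}$ contains no stationary point. Near each of its points, some constant vector $v$ satisfies $\mathcal L^\circ(y;v)\le-1$. Since $\mathcal L^\circ$ is sublinear in $v$, a partition of unity gives a smooth field $V$, compactly supported in $\mathcal K$, with $\mathcal L^\circ(y;V(y))\le0$ everywhere and $\le-1$ on that set.

The flow of $V$ does not increase $\mathcal L$, and it carries $Y$ into $\mathcal K_b$ by time $b'-b$. The image of $Y$, together with the trajectories of the two points, is a connected subset of $\mathcal K_b$. Thus $\mathcal K_b$ is connected.

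It follows that $\mathcal M$, a nested intersection of compact connected sets, is connected. If $K\in\mathcal K_c\setminus\mathcal M$, the descent step (7) enters some $\mathcal K_b$ with $0<b<\mathcal L(K)$. This connected set contains $K^*$ and lies in the open set $\{\mathcal L<\mathcal L(K)\}$. Hence $K$ drains to $K^*$.

Theorem 1 now gives statement 1. Its compact case and Proposition 1 give statement 2. ∎

## B Proofs for the substitution $K=LG^{-1}$

**Lemma 3.** *Let $\mathcal S\subset\mathbb R^m$ be compact and let $\Phi$ be a $C^2$ map into $\mathbb R^d$ defined near $\mathcal S$. Then $\Phi$ and its first two derivatives can be approximated uniformly on $\mathcal S$ by maps*

$$R(u)=\sum_{j=1}^k\frac{c_j}{1+\langle a_j,u\rangle},\qquad c_j\in\mathbb R^d,\quad |\langle a_j,u\rangle|\le\tfrac12\ \text{ on }\mathcal S.$$

*For each such $R$ there is an injective affine map $(u,y)\mapsto(L,G)$, with $y\in\mathbb R^d$, such that $G\succ0$ and $[LG^{-1}]_{1:d}=R(u)+y$ whenever $u\in\mathcal S$.*

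*Proof.* Using a cutoff, extend $\Phi$ from a neighborhood of $\mathcal S$ to a closed ball $B\supset\mathcal S$. Consider the closed span in $C^2(B)$ of the functions $(1+\langle a,u\rangle)^{-1}$ with $|\langle a,u\rangle|\le\frac12$ on $B$.

For any $a$, the map $t\mapsto(1-t\langle a,\cdot\rangle)^{-1}$ is analytic near $t=0$ with values in this closed subspace. Its Taylor coefficients $\langle a,\cdot\rangle^n$ therefore belong to the subspace. Powers of linear forms span the polynomials, which are dense in $C^2(B)$. This proves the approximation claim.

Next put

$$L_0=(y^\top,u^\top,1,\dots,1),\qquad
G_0=\operatorname{diag}\big(I_d,\ I_m,\ 1+\langle a_1,u\rangle,\dots,1+\langle a_k,u\rangle\big).$$

Let $C$ have the row blocks $I_d,\ 0,\ c_1^\top,\dots,c_k^\top$. Then $L_0G_0^{-1}C=(y+R(u))^\top$. Since $C$ has full column rank, it forms the first $d$ columns of an invertible matrix $P$. Set

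$$L=L_0P^{-\top},\qquad G=P^{-1}G_0P^{-\top}.$$

Then $G\succ0$ and $LG^{-1}=L_0G_0^{-1}P$, as required. ∎

### B.1 Proof of Theorem 2

Necessity was proved in Appendix A.4, without Assumption 2. For sufficiency, start with the convexification in Assumption 3. Its objective has a unique minimizer, so $K^*$ is isolated in $\mathcal M$. Every other point of $\mathcal A$ is therefore nonoptimal.

*Step 1: a strongly convex piece away from $K^*$.* Let $K\in\mathcal A\setminus\{K^*\}$, and take $U,\kappa,h$ from Lemma 1. A neighborhood of $K$ is covered by the images of finitely many smooth maps $\pi:Q\to U$ for which $T=\mathcal L\circ\pi$ is weakly convex. Under Assumption 2 this follows from (C1). In the locally weakly convex case, one affine map suffices.

Fix one such map, and choose $C\ge0$ so that $T+C\|p\|^2$ is convex. Set

$$\mathcal S_1=\{v=(p,\sigma):\ p\in Q,\ \|p\|^2\le\sigma\le d+1\},\qquad s=\sigma-\|p\|^2,\qquad v^*=(0,1).$$

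Choose $\lambda>\max\{C+2(d+1),\ T(0)+1\}$. The function $T-\lambda s+s^2$ is the sum of $T+C\|p\|^2$ and a function with Hessian

$$\big(2(\lambda-C)-4s\big)\operatorname{diag}(I_d,0)+2\nabla s\,\nabla s^\top.$$

This matrix is positive definite on $\mathcal S_1$, because $\partial s/\partial\sigma=1$. Hence $T-\lambda s+s^2$ is strongly convex.

Since $\min T>0$, we can choose $\mu_1>0$ with $\mu_1\|v-v^*\|^2\le\min T$ on $\mathcal S_1$. Choose also $\nu\ge\max(2,\lambda/\kappa)$, and define

$$f_1(v)=\max\{T(p)-\lambda s+s^2,\ \mu_1\|v-v^*\|^2\},\qquad \Phi_1(v)=h(\pi(p),\nu s).$$

Then $f_1$ is strongly convex and nonnegative, and $f_1(v^*)=0$. If $\nu s\le1$, Lemma 1 gives $\mathcal L(\Phi_1)\le T-\lambda s\le f_1$. Otherwise $\mathcal L(\Phi_1)=0$. On $s=0$ we have $\Phi_1=\pi(p)$ and $f_1=T(p)$.

So this is a convexification, exact on $\pi(Q)$, and $\Phi_1=K^*$ whenever $s\ge\frac12$.

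*Step 2: gluing.* Let $(\mathcal S_0,f_0,\Phi_0)$ be a compact convexification, exact at $K^*$, with $f_0$ strongly convex and $\Phi_0$ of class $C^2$. Its minimizer $u^*$ satisfies $\Phi_0(u^*)=K^*$. Take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(s)=0$ for $s\le\frac12$ and $\chi(1)=1$. On $\mathcal S_0\times\mathcal S_1$ define

$$f(u,v)=f_0(u)+f_1(v),\qquad
\Phi(u,v)=\Phi_0\big(u^*+\chi(s)(u-u^*)\big)+\Phi_1(v)-K^*.$$

If $s\le\frac12$, then $\Phi=\Phi_1(v)$, whose cost is at most $f_1(v)$. If $s\ge\frac12$, then $\Phi$ equals its first term, whose cost is at most $f_0(u)$ by convexity.

The points $(u,v^*)$ and $(u^*,v)$ retain the witnesses of both pieces. The new $f$ is strongly convex and the new $\Phi$ is $C^2$. Since $\mathcal A$ is compact, finitely many gluings give a convexification exact on $\mathcal A$. Rename it $(\mathcal S,f,\Phi)$, with variable $u$ and strong convexity modulus $\mu$.

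*Step 3: replacing the map.* There are $\eta_0,\Lambda>0$ such that each closed ball of radius $2\eta_0$ centered in $\Phi(\mathcal S)$ lies in $\mathcal K$, and $\mathcal L$ is $\Lambda$-Lipschitz on it. Choose $0<\eta\le\eta_0$ with $\Lambda\eta+6\eta^2<\mu$.

By Lemma 3, choose $R$ so that $e=R-\Phi$ and its first two derivatives have norm at most $\eta$ on $\mathcal S$. For $u\in\mathcal S$ and $\|y\|\le\eta$, set

$$\widehat\Phi(u,y)=R(u)+y,\qquad
\widehat f(u,y)=f(u)+\Lambda\|y+e(u)\|+\|y+e(u)\|^2.$$

Since $\widehat\Phi=\Phi(u)+y+e(u)$, the Lipschitz bound gives $\mathcal L\circ\widehat\Phi\le\widehat f$. Taking $y=-e(u)$ retains every witness.

The function $\|y+e(u)\|+\frac\eta2\|u\|^2$ is convex, because it is the maximum over unit vectors $\xi$ of the convex functions $\langle\xi,y+e(u)\rangle+\frac\eta2\|u\|^2$. The second derivative of $\|y+e(u)\|^2$ in a direction $(\dot u,\dot y)$ is at least

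$$2\|\dot y+De(u)\dot u\|^2-4\eta^2\|\dot u\|^2\ \ge\ \|\dot y\|^2-6\eta^2\|\dot u\|^2.$$

Thus $\widehat f$ is strongly convex. The injective affine map of Lemma 3 carries this convexification to a gain convexification. ∎

### B.2 Proof of Proposition 2

Let $E$ be the subspace orthogonal to all $\nabla g_i(K^*)$. It has dimension $d-k$. Let $z$ be the orthogonal projection of $K-K^*$ onto $E$, and put $s_i=\gamma-g_i(K)$.

The map $(K,\gamma)\mapsto(z,s)$ is a local $C^2$ diffeomorphism at $(K^*,0)$. Indeed, if its derivative vanishes on $(\dot K,\dot\gamma)$, averaging the equations $\dot s_i=0$ with weights $\lambda_i$ gives $\dot\gamma=0$. Then $\dot K\in E$, and $\dot z=0$ gives $\dot K=0$.

In these coordinates,

$$\gamma=\sum_i\lambda_is_i+\sum_i\lambda_ig_i(K(z,s)).$$

The second sum has zero gradient at the origin, and its Hessian is positive definite in $z$. Substituting $s_i=t_i+Ct_i^2$ adds $2C\operatorname{diag}(\lambda_i)$ to the $t$-block of the Hessian of $\gamma$ at the origin. For large $C$, the full Hessian is positive definite.

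Take $\mathcal S$ to be a small box around the origin intersected with $\{t\ge0\}$, with $f=\gamma$ and $\Phi=K$. This set parameterizes the epigraph of $\mathcal L$ near $(K^*,0)$, which proves Assumption 3. ∎

## C Proof of Theorem 3

Statement 3 implies statement 1 by Proposition 1 and uniqueness of the minimizer of $f$.

Assume statement 1. Then $K^*$ is the only stationary point in $\mathcal K_c$. The gradient flow from $K\in\mathcal K_c$ stays in $\mathcal K_c$ and converges to $K^*$. Along it, (3) gives

$$-\frac{d}{dt}\sqrt{\mathcal L}\ \ge\ \frac{\|\nabla\mathcal L\|}{2\sqrt C}.$$

Integrating, as in Łojasiewicz's classical argument, gives $\|K-K^*\|\le2\sqrt{C\mathcal L(K)}$. Hence $\nabla^2\mathcal L(K^*)\succ0$, which is statement 2.

Assume statement 2. We construct the gain convexification and the LMI together.

*Normal form.* Shrink $\mathcal K$ to a neighborhood of $\mathcal K_c$ and choose $c'>c$, so that $\mathcal K_{c'}$ is compact and has no other stationary point. The Morse lemma [14] gives a chart $\varphi$ with $\varphi(0)=K^*$ and $\mathcal L(\varphi(u))=\|u\|^2$.

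Patch the radial field of this chart with $2\mathcal L\nabla\mathcal L/\|\nabla\mathcal L\|^2$. The result is a smooth field whose flow $F_t$ multiplies $\mathcal L$ by $e^{2t}$. The expression

$$\Phi(u)=F_t\big(\varphi(e^{-t}u)\big)$$

is independent of $t$ for large $t$. It defines a diffeomorphism from $\{\|u\|^2<c'\}$ onto $\{\mathcal L<c'\}$, with $\mathcal L(\Phi(u))=\|u\|^2$. Its inverse is obtained by flowing backward into the chart.

*Rational replacement.* Let $B$ be the closed ball of radius $r$ around the origin, where $c<r^2<c'$. By Lemma 3, choose $R$ so close to $\Phi$ in $C^2(B)$ that $R(B)\subset\{\mathcal L<c'\}$ and:

- $f=\mathcal L\circ R$ has positive definite Hessian on $B$;
- $\|\Phi^{-1}(R(u))-u\|\le r-\sqrt c$ on $B$.

For $\|v\|\le\sqrt c$, the map $u\mapsto v+u-\Phi^{-1}(R(u))$ sends $B$ into itself. Brouwer's theorem gives $u\in B$ with $R(u)=\Phi(v)$. Thus $R(B)\supset\mathcal K_c$, and $(B,f,R)$ is exact on $\mathcal K_c$. Lemma 3 with $y=0$ gives statement 3.

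*The LMI.* We use the following case of [19, Theorem 3.3]. Let a compact convex set with nonempty interior be defined by polynomial inequalities $g_i\ge0$. Suppose that at each boundary point, each active $g_i$ is either concave of degree at most two, or has a Hessian that is negative definite on $\nabla g_i^\perp$. Then the set is a projection of the feasible set of an LMI.

The function $f$ is rational. Write $f=P/D$ with polynomials $P,D$ and $D>0$ on $B$. Consider

$$\mathcal E=\{(u,\gamma):\ r^2-\|u\|^2\ge0,\ \ c-\gamma\ge0,\ \ \gamma D(u)-P(u)\ge0\}.$$

This is a truncated epigraph of $f$, so it is compact and convex. It has nonempty interior because $\min f=0<c$.

The first two polynomials are concave of degree at most two. The third equals $D(u)(\gamma-f(u))$. Where it is active, its second derivative along a nonzero tangent vector $(\dot u,\dot\gamma)$ is $-D(u)\nabla^2f(u)[\dot u,\dot u]$. This is negative, since tangency forces $\dot u\ne0$.

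So $\mathcal E$ is a projection of the feasible set of an LMI. Append the affine equations expressing $(L,G)$ in terms of $u$, and include $u$ among the variables $Z$. This gives (6). ∎

## D Proof of Theorem 4

**Part 1.** The example is a variant of Nesterov's Chebyshev–Rosenbrock function, whose oscillating valley was studied by Jarre [20]. The cost is the squared norm of a triangular polynomial automorphism of $\mathbb R^d$. It therefore has compact sublevel sets and a single stationary point, which is a nondegenerate minimum.

Take the two points with $x_1=\pm1$ and $x_{i+1}=4x_i^2-2$ for all $i$. Both lie in $\mathcal K_4$. The segment between their witnesses maps to a curve $x(t)$ in $\mathcal K_4$. Along this curve,

$$|x_{i+1}-4x_i^2+2|\le1.$$

Hence $|x_i|\ge1$ implies $x_{i+1}\ge1$, and $x_i=0$ implies $x_{i+1}\le-1$.

Say that a function has $m$ *alternations* if, at some times $t_0<\dots<t_m$, its values have alternating signs and modulus at least $1$. The function $x_1$ has one alternation. If $x_i$ has $m$, inserting a zero of $x_i$ between consecutive times shows that $x_{i+1}$ has $2m$.

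Thus $x_d$ is not identically zero and has at least $2^{d-1}$ zeros. But $L$ and $G$ are affine in $t$, so by Cramer's rule $x_d(t)\det G(t)$ is a polynomial of degree at most $N$. Therefore $N\ge2^{d-1}$.

**Part 2.** Since $x\,\partial_x\mathcal L+y\,\partial_y\mathcal L\ge4\mathcal L$, gradient dominance holds on bounded sets.

We use a standard consequence of Noetherianity, and include its proof.

*Claim.* Let $F(\lambda,\tau)$ be analytic near $\{\lambda_0\}\times[0,1]$. Suppose $\lambda_k\to\lambda_0$ and $F(\lambda_k,\cdot)\not\equiv0$. Then a subsequence of $F(\lambda_k,\cdot)/\max_{[0,1]}|F(\lambda_k,\cdot)|$ converges uniformly on $[0,1]$ to an analytic function that is not identically zero.

To prove it, fix $\tau_0\in[0,1]$ and expand $F=\sum_ja_j(\lambda)(\tau-\tau_0)^j$. The ideal of germs at $\lambda_0$ generated by the $a_j$ is generated by $a_0,\dots,a_m$ for some $m$. By Krull's intersection theorem, the germ $\sum_{j>m}a_j(\lambda)(\tau-\tau_0)^{j-m-1}$ lies in the ideal that these generate among germs in $(\lambda,\tau)$. So, near $(\lambda_0,\tau_0)$,

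$$F=\sum_{j=0}^ma_j(\lambda)F_j(\lambda,\tau),\qquad F_j=(\tau-\tau_0)^j+O\big((\tau-\tau_0)^{m+1}\big),$$

with $F_j$ analytic. The functions $F_j(\lambda_0,\cdot)$ are linearly independent.

Divide $F(\lambda_k,\cdot)$ by $\max_{j\le m}|a_j(\lambda_k)|$, which is positive for large $k$. Any subsequence then has a further subsequence converging uniformly, on a fixed interval around $\tau_0$, to a nonzero analytic function. Cover $[0,1]$ by finitely many such intervals and pass to a common subsequence. On an overlap neither limit vanishes identically, so the ratio of the two normalizing factors has a finite positive limit. After rescaling, the limits patch together. This proves the claim.

Now suppose a compact convexification with analytic $\Phi$ is exact near the origin. Let $t_k\downarrow0$, and let $u_k,v_k$ be witnesses for $(t_k,0)$ and $(0,t_k)$. By compactness we may assume that $(u_k,v_k)$ converges. Put

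$$(x_k(\tau),y_k(\tau))=\Phi\big((1-\tau)u_k+\tau v_k\big),\qquad 0\le\tau\le1.$$

Convexity gives $\mathcal L(x_k,y_k)\le t_k^8$. Hence

$$\max|x_k|=\max|y_k|=t_k,\qquad |x_ky_k|\le t_k^4.$$

Apply the claim with $\lambda_k=(u_k,v_k)$. Along a subsequence, $x_k/t_k$ and $y_k/t_k$ converge to analytic functions on $[0,1]$, neither identically zero. Their product vanishes identically, because $|x_ky_k|/t_k^2\le t_k^2$. This is impossible. ∎
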